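\documentclass[pre,aps,onecolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Subleading-order theory for the condensation transition in the two-dimensional Ising model at low temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the distribution $P_N(A)$ of the number $A$ of minus spins in the zero-field Ising model on a square torus of $N\gg1$ sites, at a fixed and sufficiently low temperature. An excess $\Delta A$ over the typical value in the plus phase is absorbed by bulk fluctuations when it is small, and by a droplet when it is large. The two regimes meet in a condensation transition at $\Delta A\sim N^{2/3}$, where earlier theorems describe $\ln P_N(A)$ to leading order. We determine $P_N(A)$ itself, with a relative error that vanishes uniformly for $0\le\Delta A\le N/5$. The result contains no constants other than three bulk cumulants and the Wulff constant $w$. The main step is a proof that the density of Peierls contours of area $a\gg1$ is asymptotic to $\frac14(w/2\pi)^{3/2}a^{-5/4}e^{-w\sqrt a}$, which establishes at low temperature both the exponent and the universal amplitude of droplet theory. As a consequence we resolve the transition on the torus. It precedes its leading-order location by an explicit amount of order $N^{1/3}\ln N$, and the probability of a droplet follows a logistic law in a window of width of order $N^{1/3}$.
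\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A large deviation $\Delta A$ of a sum $A$ of $N\gg1$ random variables can be shared by all of the summands, or concentrated in one place. For independent and identically distributed (i.i.d.) variables with a tail $e^{-bx^\alpha}$, $0<\alpha<1$, the two mechanisms compete at $\Delta A\sim N^{1/(2-\alpha)}$, and the passage from one to the other is called a condensation transition. Rigorous results for this case go back to Nagaev \cite{Nagaev}. Smith \cite{Smith} recently stressed that the leading-order theory can miss the distribution $P_N(A)$ by several orders of magnitude near the transition. He wrote $P_N(A)$ as the sum of a homogeneous term, in which Cram\'er's series is used perturbatively, and a condensed term, and suggested that a similar theory would be valuable for correlated systems. Further work on the i.i.d.\ case appears in Refs.~\cite{BH,Burov}.

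The transition takes its name from the condensation of a supersaturated vapor, whose standard model is the Ising lattice gas. There the summands are bounded, and the role of the big jump is played by a collective object, a droplet. In two dimensions the cost of a droplet is proportional to the square root of its area. This corresponds to $\alpha=1/2$, which is precisely the threshold of Ref.~\cite{Smith} at which the third cumulant contributes a finite factor. The leading order of $\ln P_N(A)$ for macroscopic droplets was found by Dobrushin, Koteck\'y and Shlosman \cite{DKS}, and deviations on either side of the scale $N^{2/3}$ were treated in Refs.~\cite{DS,IS}. Biskup, Chayes and Koteck\'y \cite{BCK} established the transition itself, with plus boundary conditions and at all subcritical temperatures (see also Refs.~\cite{BK,NBNJ}). They left open what happens at the transition point, noting that this calls for a finer analysis such as a second-order theory of large deviations.

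In this paper we prove such a theory, for periodic boundary conditions and sufficiently low temperature. The chief difficulty is that the tail of the big jump is not given in advance: one needs the density of large droplets, including its prefactor. The droplet theory of Fisher and Langer \cite{Fisher,Langer,GNW} predicts the power law in this prefactor. Voloshin \cite{Voloshin} predicted a universal amplitude for isotropic continuum droplets, and an approximate calculation on the lattice gave a value larger by a factor $\pi^2/9$ \cite{Rutkevich}. The closest rigorous works are those of Hryniv and Ioffe \cite{HI}, who obtained sharp asymptotics for self-avoiding polygons of fixed area, and of Dobrushin and Hryniv \cite{DH} on an open Ising interface with an area constraint. We follow their general strategy of applying local limit theorems to tilted arcs, and we use the renewal ideas of Ornstein--Zernike theory \cite{CIV,IST}. Two cancellations then make the answer universal. The microscopic constants that arise when the arcs are glued cancel by Kac's formula, and the excess of particles attached to the droplet boundary is negligible because of the spin-flip symmetry.

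Section \ref{sec:overview} states the results, and Section \ref{sec:contours} sets up the contour representation. We calculate the density of large droplets in Section \ref{sec:droplets} and deduce the behavior of $P_N(A)$ in Section \ref{sec:subleading}. Section \ref{sec:discussion} contains a short discussion. Two technical lemmas are proved in the appendices.

\section{$N\gg1$ behavior: General overview}
\label{sec:overview}

\subsection{The model and the leading order}

Let $N=L^2$. We place spins $\pm1$ on the faces of the $L\times L$ square torus, and give each pair of unequal neighbors the weight $e^{-2\beta}$. Let $P_N(A)$ be the probability that exactly $A$ spins are minus. Let $\mu,\sigma^2,\kappa_3$ be the first three cumulants of $A$ per site in the plus phase, that is, in the limit of large boxes with plus boundary conditions. The spontaneous magnetization is $m=1-2\mu$.

The Wulff constant $w$ is the least surface free energy, in units of the temperature, of a region of unit area. Explicitly \cite{ZA}, $w^2/4$ is the area of the set $\{\cosh t_1+\cosh t_2\le\cosh2\beta\coth2\beta\}$. We write
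\be
\Delta A=A-\mu N=yN^{2/3},\qquad b=\frac{w}{\sqrt m},\qquad F(y,z)=b\sqrt z+\frac{(y-z)^2}{2\sigma^2}.
\ee
In the leading-order theory, $-\ln P_N(A)$ is $N^{1/3}\min_{z\ge0}F(y,z)$, where $zN^{2/3}$ is the part of the excess that is carried by a droplet. For $y>y_l=3(\sigma^2b/4)^{2/3}$, $F$ has a local minimum at the larger root $z_*$ of
\be
y=z_*+\frac{\sigma^2b}{2\sqrt{z_*}} .
\ee
The global minimum is at $z=0$ for $y<y_c$ and at $z_*$ for $y>y_c$, where
\be
y_c=\tfrac32z_c,\qquad z_c=z_*(y_c)=(\sigma^2b)^{2/3}.
\ee

\subsection{Subleading order}

Throughout, $f\simeq g$ means that $f/g\to1$. There is a constant $\beta_0$ such that the following three theorems hold for each fixed $\beta\ge\beta_0$. Define
\begin{align}
P_N^{(\rm hom)}(A)&=\frac{1}{\sqrt{2\pi N\sigma^2}}\exp\left[-N^{1/3}F(y,0)+\frac{\kappa_3y^3}{6\sigma^6}\right],\label{hom}\\
P_N^{(\rm con)}(A)&=\frac m4\left(\frac b{2\pi}\right)^{3/2}\frac{N^{1/6}z_*^{-5/4}}{\sqrt{1-\sigma^2bz_*^{-3/2}/4}}\exp\left[-N^{1/3}F(y,z_*)+\frac{\kappa_3(y-z_*)^3}{6\sigma^6}\right].\label{con}
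\end{align}

\begin{theorem}\label{thm:main}
Let $\beta\ge\beta_0$ and fix $y_l<y_-<y_c<y_+$. As $N\to\infty$, uniformly over the integers $A$ with $0\le\Delta A\le N/5$,
\be
2P_N(A)\simeq\begin{cases}
P_N^{(\rm hom)}(A),&y\le y_-,\\
P_N^{(\rm hom)}(A)+P_N^{(\rm con)}(A),&y_-\le y\le y_+,\\
P_N^{(\rm con)}(A),&y\ge y_+.
\end{cases}
\ee
\end{theorem}

The factor $2$ accounts for the two pure phases. Apart from it, these are the formulas that the method of Ref.~\cite{Smith} gives for i.i.d.\ variables with cumulants $\mu,\sigma^2,\kappa_3$ and with the tail $\frac m4(b/2\pi)^{3/2}x^{-5/4}e^{-b\sqrt x}$. For $N^{4/5}\ll\Delta A\le N/5$ they simplify to
\be
P_N(A)\simeq\frac{mN}{8}\left(\frac b{2\pi}\right)^{3/2}\Delta A^{-5/4}\exp\left[-b\sqrt{\Delta A}+\frac{N\sigma^2b^2}{8\Delta A}\right],
\ee
which supplies the prefactor in the Wulff construction of Ref.~\cite{DKS}.

The \emph{contours} of a configuration are the connected components of the set of edges that separate unequal spins. We say that a configuration has no droplet if each of its contours bounds a set of at most $\ln^4L$ faces. Let $\Pi_N(A)$ be the conditional probability, given $A$, that there is a droplet. Put
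\be
W_N=\left(\frac\sigma b\right)^{2/3}N^{1/3},\qquad
\Delta A_c=y_cN^{2/3}-W_N\left[\ln\frac{mN}{4\sqrt3\,\pi W_N}-\frac{13\kappa_3b^2}{24\sigma^2}\right].
\ee

\begin{theorem}\label{thm:window}
Let $\beta\ge\beta_0$. If $\Delta A=y_cN^{2/3}+O(N^{1/3}\ln N)$, then on the torus
\be
\frac{\Pi_N(A)}{1-\Pi_N(A)}\simeq\exp\left(\frac{\Delta A-\Delta A_c}{W_N}\right).
\ee
\end{theorem}

Thus $\Pi_N\to1/(1+e^{-t})$ when $(\Delta A-\Delta A_c)/W_N\to t$. At the leading-order transition point $\Delta A=y_cN^{2/3}$ the droplet is already present, except with a probability of order $N^{-2/3}$.

In the plane, a contour is a finite connected set $\gamma$ of edges of $\mathbb Z^2$ in which all degrees are even. It bounds a unique finite set $V(\gamma)$ of faces, whose cardinality is the area $a(\gamma)$. Its length satisfies $|\gamma|\ge4\sqrt{a(\gamma)}$. Let $q(\gamma)$ be the probability that $\gamma$ occurs in the infinite-volume plus phase. The sum $\rho(a)$ of $q(\gamma)$ over the translation classes of area $a$ is the number of such contours per site.

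\begin{theorem}\label{thm:rho}
Let $\beta\ge\beta_0$. As $a\to\infty$ through the integers,
\be\label{rho}
\rho(a)\simeq\frac14\left(\frac w{2\pi}\right)^{3/2}a^{-5/4}e^{-w\sqrt a}.
\ee
\end{theorem}

If Eq.~\eqref{rho} is inserted formally in Langer's integral $\int\rho(a)e^{\varepsilon a}da$, half of the saddle-point contribution has modulus $(\varepsilon/4\pi)e^{-w^2/4\varepsilon}$. This is Voloshin's amplitude, although our droplets are far from isotropic.

In the proofs, constants $c,C>0$ may depend on $\beta$ unless they are called absolute. We write $o_\beta(1)$ for a quantity that tends to zero as $\beta\to\infty$, uniformly in the other variables, and $O(R^{-\infty})$ for one that decays faster than every power of $R$. Distances are measured in the maximum norm.

\section{Contour representation}
\label{sec:contours}

\subsection{Cluster expansion with a tilt}

Two contours are compatible if they have no common vertex. A \emph{cluster} $X$ is a finite multiset of contours with connected union, and $\|X\|$ is their total length. We use the following standard form of the cluster expansion \cite{KP,FV}. There are an absolute constant $c_0$ and real coefficients $U(X)$, invariant under the lattice symmetries, such that
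\be\label{KP}
\sum_{X\ni v}|U(X)|e^{-c_0\|X\|}\le1\qquad\text{for every vertex }v.
\ee
Moreover, if $|\zeta(\gamma)|\le e^{-c_0|\gamma|}$ on a finite set $\mathcal S$ of contours, then the sum of $\prod\zeta(\gamma)$ over the compatible families in $\mathcal S$ equals $\exp[\sum_{X\subset\mathcal S}U(X)\prod_{\gamma\in X}\zeta(\gamma)]$.

Let $\mathcal I(\gamma)$ be the set of contours that lie in the interior of $V(\gamma)$. The bounded components of the complement of $\gamma$ are simply connected, so $\gamma'\in\mathcal I(\gamma)$ implies $V(\gamma')\subsetneq V(\gamma)$. If neither of two compatible contours lies inside the other, their sets $V$ are disjoint. Suppose that $\mathcal S$ contains $\mathcal I(\gamma)$ whenever it contains $\gamma$. Let $Z(\mathcal S,k)$ be the sum of $e^{kA}\prod e^{-2\beta|\gamma|}$ over the compatible families in $\mathcal S$, where $A$ is the area of the symmetric difference of the sets $V(\gamma)$. Summing over the interiors of the outermost contours and iterating, we find that $Z(\mathcal S,k)$ is the sum of $\prod\zeta_k(\gamma)$ over the same families, with the Pirogov--Sinai weights
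\be
\zeta_k(\gamma)=e^{-2\beta|\gamma|+ka(\gamma)}\frac{Z(\mathcal I(\gamma),-k)}{Z(\mathcal I(\gamma),k)} .
\ee
Put $\Phi_X(k)=U(X)\prod_{\gamma\in X}\zeta_k(\gamma)$ and $\mathcal D_a=\{k\in\mathbb C:|\mathrm{Re}\,k|\le6\beta/\sqrt a\}$. The next lemma is a version of Isakov's stability estimate \cite{Isakov,FP}.

\begin{lemma}\label{lem:stable}
Let $k\in\mathcal D_a$. The weights of all contours of area at most $a$ are well defined, the cluster expansion applies to them, and the clusters formed from them satisfy
\be\label{stable}
\sum_{X\ni v}|\Phi_X^{(j)}(k)|\,e^{\beta\|X\|/5}\le1,\qquad0\le j\le4 .
\ee
\end{lemma}

\begin{proof}
We show by induction on the area that, for $k\in\mathcal D_{a(\gamma)}$ and $j\le4$,
\be\label{zeta}
|\partial_k^j\zeta_k(\gamma)|\le|\gamma|^{2j}e^{-2\beta|\gamma|+1.1|\mathrm{Re}\,k|a(\gamma)}\le|\gamma|^{2j}e^{-\beta|\gamma|/3}.
\ee
The second inequality follows from $|\gamma|\ge4\sqrt{a(\gamma)}$. Leibniz's rule and Eq.~\eqref{KP} turn \eqref{zeta} into \eqref{stable} for large $\beta$. If \eqref{zeta} holds on $\mathcal I(\gamma)$, then $Z(\mathcal I(\gamma),k)\ne0$, and the first four derivatives of its logarithm are bounded by $a(\gamma)/20$. Since $|Z(\mathcal I(\gamma),-k)|=|Z(\mathcal I(\gamma),-\bar k)|$, integration along the horizontal segment from $k$ to $-\bar k$ gives \eqref{zeta} for $j=0$. The first four derivatives of $\ln\zeta_k(\gamma)$ are at most $1.1a(\gamma)\le1.1|\gamma|^2/16$, which gives the other cases.
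\end{proof}

Applying the expansion in a large box shows that the sums of $\Phi_X'(0)$, $\Phi_X''(0)$ and $\Phi_X'''(0)$ per site are $\mu$, $\sigma^2$ and $\kappa_3$. It also gives
\be
q(\gamma)=\exp\Big[-2\beta|\gamma|-\sum_{X\sim\gamma}\Phi_X(0)\Big],
\ee
where $X\sim\gamma$ means that $X$ and $\gamma$ share a vertex. Among the faces with a corner on $X$, let $f_X$ be the fraction that belongs to $V(\gamma)$. We shall see that the excess of particles attached to the contour is
\be\label{D}
D(\gamma)=\sum_{X\sim\gamma}(2f_X-1)\Phi_X'(0),\qquad|D(\gamma)|\le|\gamma| .
\ee

\subsection{Positive weights}

We make the cluster weights positive by a known device, described in Sec.~3.1 of Ref.~\cite{IST}. Let $n_X$ be the sum of the degrees in $\gamma$ of the vertices of $X$. Put
\be
B=2\beta+2\sum_{X\ni0}|\Phi_X(0)|=2\beta+o_\beta(1),\qquad\psi_X=e^{n_X|\Phi_X(0)|-\Phi_X(0)}-1\quad(X\sim\gamma).
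\ee
Then $q(\gamma)=e^{-B|\gamma|}\prod_{X\sim\gamma}(1+\psi_X)$ and $0\le\psi_X\le10\|X\||\Phi_X(0)|$. An \emph{animal} is a pair $\Gamma=(\gamma,\mathcal X)$, where $\mathcal X$ is a finite set of clusters that touch $\gamma$. Its vertices are those of $\gamma$ and of its clusters. Its weight is $q(\Gamma)=e^{-B|\gamma|}\prod_{X\in\mathcal X}\psi_X$, so that summing over $\mathcal X$ returns $q(\gamma)$. We use the same definitions for \emph{open} animals, in which $\gamma$ is connected and has exactly two vertices of odd degree. With $\|\mathcal X\|=\sum_{X\in\mathcal X}\|X\|$, Eq.~\eqref{KP} gives in both cases
\be\label{decor}
\sum_{\mathcal X}e^{\beta\|\mathcal X\|}\prod_{X\in\mathcal X}\psi_X\le(5/4)^{|\gamma|}.
\ee

\section{The density of large droplets}
\label{sec:droplets}

In this section $R=\sqrt a$, and $\nu_a$ is the probability measure proportional to $q$ on translation classes of animals of area $a$. Along with Theorem \ref{thm:rho} we prove that, as $a\to\infty$,
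\be\label{nu}
\nu_a\big(e^{|\gamma|};\,|\gamma|>5R\big)\le e^{-R},\qquad D(\gamma)/R\to0\ \text{ in $\nu_a$-probability}.
\ee
We use a definition of $w$ that is adapted to the proof, Eq.~\eqref{wdef}, and identify it with the Wulff constant at the end of Sec.~\ref{sec:rest}.

\subsection{Bridges}

For $v=(v_1,v_2)$, call $T=v_1+v_2$ the time and $H=v_2-v_1$ the height. A \emph{bridge} is an open animal whose endpoints lie on no cluster, and whose other vertices have times strictly between those of the endpoints. Weights multiply when bridges are concatenated. A bridge splits at each intermediate time that carries exactly one vertex of $\gamma$ and no vertex of a cluster. It is therefore a unique concatenation of irreducible bridges, which we call \emph{pieces}. The simplest pieces are the single steps east and north. For a piece $\omega$, let $T(\omega)$ and $H(\omega)$ be its increments and let $|\omega|=|\gamma|+\|\mathcal X\|$ be its size.

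Prolong a bridge by horizontal half-lines, to the west of its start and to the east of its end. It then separates the faces into two colors. Orient its edges so that the color of the far north is on their left. Integrals along a bridge refer to this orientation. Rotation through $180^\circ$ about the midpoint of the endpoints will be called \emph{reversal}. It preserves $q$, $T$ and $H$, exchanges the colors, and changes the sign of $\int_\omega(T-T_{\rm mid})\,dH$.

Put $\tau_0(s)=B-\ln(2\cosh s)$. With the factor $e^{sH+\tau_0(s)T}$, the two single steps have total weight one. The other pieces are strongly suppressed.

\begin{lemma}\label{lem:gap}
Let $s(T)$ be constant, or linear with a sufficiently small slope, and suppose that $|s|\le0.6B$ on some time interval. Summing over the pieces in this interval that start at a given vertex and are not single steps,
\be\label{gap}
\sum_\omega q(\omega)\exp\Big[\int_\omega s\,dH+\int_\omega\tau_0(s)\,dT+\frac{\beta|\omega|}{10}\Big]\le5e^{-\beta/10}.
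\ee
\end{lemma}

\begin{proof}
Incoming and outgoing edges balance at the interior vertices, so $\gamma$ is traversed by an oriented Euler trail. Let $n$ of its steps go backward in time. Then $|\gamma|=T+2n$, and at most $2n$ times carry more than one vertex of $\gamma$. Irreducibility gives $T-1\le2n+\|\mathcal X\|$, and hence $|\omega|\le5(n+\|\mathcal X\|)$. We may therefore replace $e^{\beta|\omega|/10}$ by the larger quantity $e^{\beta n+\beta\|\mathcal X\|-\beta|\gamma|/10}$. Up to factors that tend to one with the slope, the two forward steps from any vertex now have total weight $1$, and the two backward steps have total weight $e^{\beta-2B}(2\cosh s)^2\le4e^{-0.6\beta}$. By Eq.~\eqref{decor}, the sum is at most $\sum_{l\ge1}(4e^{-\beta/10})^l$.
\end{proof}

For $|s|\le0.6B$ there is consequently a unique $\tau(s)\le\tau_0(s)$ for which
\be
Q_s(\omega)=q(\omega)e^{sH(\omega)+\tau(s)T(\omega)}
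\ee
is a probability distribution on pieces. This distribution has exponential tails, so $\tau$ is smooth. Let $M(s)=\langle T\rangle_s$. Reflection in the diagonal shows that $\tau$ and $M$ are even. Differentiation gives
\be\label{moments}
\langle H+\tau'T\rangle_s=0,\qquad\langle(H+\tau'T)^2\rangle_s=-\tau''M>0,\qquad\langle T(H+\tau'T)\rangle_s=M'.
\ee
By Lemma \ref{lem:gap}, $\tau=\tau_0+o_\beta(1)$ and $\tau'=-\tanh s+o_\beta(1)$. Let $s_0=B/2+o_\beta(1)$ be the solution of $\tau(s_0)=s_0$, and define
\be\label{wdef}
\Theta(u)=\int_0^u\tau(s)\,ds,\qquad\Omega=4\Theta(s_0)-2s_0^2,\qquad w=4\sqrt\Omega,\qquad\eps_0=\frac{\sqrt\Omega}R,\qquad r_0=\frac{s_0}{\eps_0}.
\ee
Note that $w/\beta=8+o_\beta(1)$.

\subsection{Cone points}

Two vertices are in \emph{cone position} if $|\Delta v_2|<|\Delta v_1|$, or equivalently $\Delta T\,\Delta H<0$. A \emph{cone point} of an animal is a vertex of $\gamma$ that lies on no cluster and is in cone position with all other vertices. For a cone point of range $\ell$, this is required only of the vertices within distance $\ell$.

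For $s\le-B/4$ most pieces are steps to the east. Put $\lambda=0$ for such a step and $\lambda=|\omega|$ for any other piece. Then $\langle e^{\beta\lambda/10}\rangle_s=1+o_\beta(1)$, so for $t$ consecutive pieces
\be\label{lambda}
\mathrm{Prob}(\lambda_1+\dots+\lambda_t\ge t/4)\le(2e^{-\beta/40})^t .
\ee
If $\lambda_1+\dots+\lambda_t<t/4$, the new vertices of the $t$th piece have $\Delta v_1>t/2$ and $|\Delta v_2|<t/4$ relative to the starting point. Hence the start of an infinite i.i.d.\ sequence of pieces is a cone point with probability $p=1-o_\beta(1)$. For an integer $\xi\ge0$, let $p_\xi$ be the probability that the start is a cone point and that no other cone point has $\Delta v_1\le\xi$.

\begin{lemma}\label{lem:cone}
For $0.41B\le u\le0.59B$ we have $\tau(\tau(u))=u$. In particular $\tau'(s_0)=-1$. At $s=-s_0$,
\be\label{kac}
p\sum_{\xi\ge0}p_\xi=M(s_0).
\ee
\end{lemma}

\begin{proof}
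Consider the open animals that run from west to east between two cone points, with all other vertices between them. Let $\mathcal K$ consist of those that have no further cone point. They are all bridges. Take a two-sided i.i.d.\ sequence with law $Q_s$, $-0.6B\le s\le-0.4B$. By reversal, the origin is a cone point with probability $p^2$. Every cone point separates two pieces. Since the cones are nested, the probability that the origin is a cone point and that the animal up to the next one is $\omega\in\mathcal K$ equals $p^2q(\omega)e^{sH+\tau(s)T}$. Poincar\'e recurrence and Kac's formula give
\be\label{kac2}
\sum_{\omega\in\mathcal K}q(\omega)e^{sH+\tau(s)T}=1,\qquad
p^2\sum_{\omega\in\mathcal K}q(\omega)e^{sH+\tau(s)T}\Delta v_1(\omega)=\Big\langle\frac{T-H}2\Big\rangle_s=\frac{1+\tau'(s)}2M(s).
\ee
Reflection in the horizontal axis preserves $\mathcal K$ and maps $(T,H)$ to $(-H,-T)$. The first identity therefore remains true with $(s,\tau(s))$ replaced by $(-\tau(s),-s)$. The sum is strictly increasing in the coefficient of $T$, so $\tau(-\tau(s))=-s$, which is the first claim. Finally, $p_\xi$ is $p$ times the part of the first sum with $\Delta v_1>\xi$. Since $\tau'(-s_0)=1$, the second identity is Eq.~\eqref{kac}.
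\end{proof}

By the lemma, the graph $H=-\tau(T)$, $|T|\le0.59B$, and its rotations through multiples of $90^\circ$ agree where they overlap. Together they form a smooth convex curve $\mathcal W$. The curve $\mathcal W/\eps_0$ encloses the area $a$, meets the axes at distance $r_0$ from the origin, and lies within $o_\beta(1)R$ of the boundary of the square $[-R/2,R/2]^2$. Integration by parts gives
\be\label{Lambda}
-\int_{-s_0}^{s_0}\tau''\,ds=2,\qquad\Lambda:=-\int_{-s_0}^{s_0}s^2\tau''\,ds=4s_0^2-\Omega>0 .
\ee

\subsection{Bridges with an area tilt}

Let $j,j'\in[-R,R]$ be integers with $j'-j\ge R/2$, and let $s(T)=\eps T+c$ satisfy $|s|\le0.59B$ on $[j,j']$. For a bridge that starts at a given vertex at time $j$ and ends at time $j'$, put
\be\label{qhat}
h=\int dH,\qquad g=\int T\,dH,\qquad\hat q=q\exp\Big[\eps g+ch+\int_j^{j'}\tau(s)\,dT\Big].
\ee
The weight $\hat q$ is multiplicative over the pieces. The typical values of $h$ and $g$ are $\bar h=-\int_j^{j'}\tau'(s)\,dT$ and $\bar g=-\int_j^{j'}T\tau'(s)\,dT$.

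To handle $D$, fix $\ell$, retain in Eq.~\eqref{D} only the clusters with $\|X\|\le\ell$, and call the result $D_\ell$. By Eq.~\eqref{stable}, $|D-D_\ell|\le e^{-\ell}|\gamma|$. Share each term equally among the edges of $\gamma$ that touch $X$. The share of an edge is at most one in absolute value and depends only on the coloring within distance $\ell+2$. It is invariant under the lattice symmetries and odd under exchange of the colors. Summing these shares defines $D_\ell$ for a bridge as well.

We call a bridge \emph{regular} if the following conditions hold.
\begin{itemize}
\item[(R1)] Every piece has size at most $\ln^2R$.
\item[(R2)] Any two vertices satisfy $|\Delta H+\int\tau'(s)\,dT|\le(1+|\Delta T|)^{1/2}\ln^4R$, the integral being taken between their times.
\item[(R3)] $|D_\ell|\le R^{0.6}$.
\item[(R4)] If $s(j)\le-B/3$, the endpoint of one of the first $R^{0.05}$ pieces is in cone position with all other vertices within time $\ln^9R$ of it.
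\end{itemize}
By (R2), on a time interval where $s\le-B/4$, any two vertices more than $\ln^9R$ apart in time are in cone position.

\begin{lemma}\label{lem:arc}
(a) The total $\hat q$-weight of the bridges is $O(1)$, and that of the irregular bridges is $O(R^{-\infty})$, uniformly in the interval and the tilt.

(b) Consider four such intervals with tilts $\eps T+c_i$. Suppose that $\eps/\eps_0\to1$, $c_i\to0$, and the endpoints of each interval are $\pm r_0+o(R)$. Prescribe values $h_i=\bar h_i+o(R^{1/2})$ and $\sum g_i=\sum\bar g_i+o(R^{3/2})$, where the $h_i$ are attainable and $\sum g_i$ is attainable modulo $2$ for these $h_i$. Then the total $\hat q$-weight of the quadruples of bridges with these values is asymptotic to
\be\label{LLT}
\mathcal N=\frac{4\,\eps_0^{7/2}}{(2\pi)^{5/2}\Lambda^{1/2}M(s_0)^4}.
\ee
\end{lemma}

The proof is in Appendix \ref{app:arc}.

\subsection{Cutting a droplet into four arcs}

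The \emph{center} of an animal is the center of the bounding box of $\gamma$. With $K=\lceil R^{0.6}\rceil$, the animals of area $a$ whose center lies in $[-K,K)^2$ have total weight $4K^2\rho(a)$. We shall evaluate this weight.

Fix a small absolute constant $\delta$, and consider the annulus of points within distance $\delta R$ of the boundary of $[-R/2,R/2]^2$. An animal is \emph{good} if it lies in this annulus and if, after rotation through any multiple of $90^\circ$, the lower side of the annulus contains a cone point of range $R/20$ with $-\delta R\le v_1\le0$. Define the excess length $E=|\gamma|-4R+\|\mathcal X\|\ge0$.

\begin{lemma}\label{lem:square}
There is an absolute $\delta'>0$ such that, for large $R$, every animal of area $R^2$ with center in $[-K,K)^2$ and $E\le\delta'R$ is good.
\end{lemma}

The proof is in Appendix \ref{app:square}. A nearly square contour shows that $\rho(a)\ge e^{-4B(R+1)}$. There are at most $4^l$ translation classes of contours of length $l$, so Eq.~\eqref{decor} gives
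\be
\nu_a(e^{\beta E})\le e^{4B(R+1)}\sum_{l\ge4R}5^le^{-Bl+\beta(l-4R)}\le Ce^{7R}.
\ee
For large $\beta$ this proves the first part of \eqref{nu}. It also shows that the animals that are not good carry a fraction $O(e^{-R})$ of the weight.

For a good animal, let $(-\xi_1,-r_1)$ be the rightmost of the cone points in the definition. Define $(\xi_i,r_i)$ in the same way after a clockwise rotation through $(i-1)90^\circ$, with indices taken modulo $4$. We call these four points the \emph{marks}, and write $\mathbf r=(r_i,\xi_i)_{i\le4}$ and $r_i^\pm=r_i\pm\xi_i$.

The segments that cross the annulus perpendicularly at the marks meet the animal only at the marks, and cut it into four arcs. Each arc is connected, because each of its components contains a mark and the two marks are its only odd vertices. In its own rotated frame, arc $i$ runs from $(-\xi_i,-r_i)$ to $(r_{i+1},-\xi_{i+1})$. It is a bridge on the time interval $[-r_i^+,r_{i+1}^-]$. Indeed, the required inequalities on $T$ follow from the cone condition within distance $R/20$ of a mark, and from the shape of the annulus elsewhere. The weight of the animal is the product of the four weights, and $V(\gamma)$ lies to the left of each arc. Since $v_1dv_2-v_2dv_1=T\,dH-\frac12d(TH)$, Green's formula gives
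\be\label{constraints}
h_i=r_i^--r_{i+1}^+,\qquad\sum_i\big(g_i+r_i^+r_i^-\big)=2a .
\ee
For any four bridges with these endpoints, the left side of the second equation is twice a signed lattice area. The parity condition in Lemma \ref{lem:arc}(b) therefore holds for every integer $a$.

Let $Y(\mathbf r)$ be the weight of the good animals with area $a$, marks $\mathbf r$ and center in $[-K,K)^2$. Give arc $i$ the tilt $\eps T+c_i$. This tilt runs from $-u_i$ to $u_{i+1}'$, where
\be
u_i=\eps r_i^+-c_i,\qquad u_i'=\eps r_i^-+c_{i-1}.
\ee
Substituting \eqref{constraints} in \eqref{qhat}, we obtain $\prod q=e^{-\Psi}\prod\hat q$ with
\be\label{Psi}
\Psi=2\eps a+\frac1\eps\Big[\sum_iJ(u_i,u_i')-(c_1+c_3)(c_2+c_4)\Big],\qquad J(u,u')=\Theta(u)+\Theta(u')-uu'.
\ee
For the prescribed values \eqref{constraints} we also have
\be\label{grad}
\partial_{c_i}\Psi=h_i-\bar h_i,\qquad\partial_\eps\Psi=\sum_i(g_i-\bar g_i).
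\ee

\subsection{Location of the marks}

Put $t_1=r_1+r_3-2r_0$, $t_2=r_2+r_4-2r_0$ and $\bar v=\frac12(r_2-r_4,r_3-r_1)$. Let $\mathcal R_\pm$ be the set of $\mathbf r$ with
\be
\xi_i\le R^{0.1},\qquad|t_1|,|t_2|\le R^{0.55},\qquad|\bar v|\le K\pm R^{0.58}.
\ee
We claim that $Y(\mathbf r)=e^{-wR}O(R^{-\infty})$ outside $\mathcal R_+$. There are only polynomially many $\mathbf r$, so these terms can then be discarded.

We first choose the tilts so that $\sum c_i=0$ and $u_i'=\tau(u_i)$ for all $i$. Given $\phi\in[B-1,B+1]^4$, the linear equations
\be
2\eps r_i+c_{i-1}-c_i=\phi_i,\qquad\sum_ic_i=0
\ee
have a unique solution. Since $|r_i-R/2|\le\delta R$ and $\xi_i\le\delta R$, it satisfies $\eps R/B=1+O(\delta)$ and $u_i/B,\,u_i'/B=\frac12+O(\delta)$, with absolute constants. Thus $\phi\mapsto(u_i+\tau(u_i))_i$ maps the cube continuously into itself. Since $u_i+u_i'=\phi_i$, a Brouwer fixed point gives the desired tilts.

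By Lemma \ref{lem:cone}, both partial derivatives of $J$ vanish on the curve $u'=\tau(u)$, so $J=J(s_0,s_0)=\Omega/2$ there. Hence
\be
\Psi=wR+\frac{2a(\eps-\eps_0)^2+(c_1+c_3)^2}{\eps}.
\ee
By Lemma \ref{lem:arc}(a) we may assume that the four arcs are regular and that $R|\eps-\eps_0|+|c_1+c_3|\le R^{-0.49}$. There is then a point $v^*$ such that $c_i=-\eps T(v^*)+O(R^{-0.49})$ and $c_{i-1}=\eps H(v^*)+O(R^{-0.49})$ in the frame of each arc $i$. By (R2), arc $i$ follows the curve $\eps H=c_{i-1}-\tau(\eps T+c_i)$. The animal thus runs around $v^*+\mathcal W/\eps_0$ at a distance $O(R^{0.51})$, and its center is $v^*+O(R^{0.51})$.

Next, the point supplied by (R4) is a cone point of range $R/20$ of the whole animal. For the vertices of arc $i$ this follows from (R2) and (R4). For those of arc $i-1$ it follows from the cone condition at the mark and the nesting of the cones. Since the mark was chosen rightmost, (R1) gives $\xi_i\le R^{0.1}$. The curve $\mathcal W$ is smooth and meets the axes at right angles, and $K^2/R=O(R^{0.2})$. We conclude that $t_1$, $t_2$ and $\bar v-v^*$ are all $O(R^{0.51})$. Hence $\mathbf r\in\mathcal R_+$, which proves the claim.

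\subsection{Summation over the marks}

Let $\mathbf r\in\mathcal R_+$, and write $\eps_0r_i=s_0+\eta_i$ and $\eps=\eps_0(1+\eta_0)$. Because $\tau'(s_0)=-1$, we have $J=\Omega/2-(u+u'-2s_0)^2/2$ up to cubic terms. Equation \eqref{Psi} becomes
\be
\eps_0\Psi=4\Omega-2\Lambda\eta_0^2-\sum_{i=1}^4\Big[4s_0\eta_0\eta_i+2\eta_i^2+c_i^2+2c_i(\eta_{i+1}-\eta_i)\Big]+\text{cubic terms},
\ee
where the cubic terms may also involve the $\eps_0\xi_i$. We now make a second choice of tilts, namely the stationary point of the quadratic part:
\be
c_i=\eta_i-\eta_{i+1},\qquad\eta_0=-\frac{s_0}\Lambda\sum_{i=1}^4\eta_i .
\ee
All of the small variables are $O(R^{-0.4})$, and therefore
\be\label{PsiGauss}
\Psi=wR+\frac{\eps_0}2(t_1-t_2)^2+\frac{\eps_0\Omega}{2\Lambda}(t_1+t_2)^2+O(R^{-0.2}).
\ee
Equation \eqref{grad} gives $h_i-\bar h_i=O(R^{0.2})$ and $\sum(g_i-\bar g_i)=O(R^{1.2})$.

Take any four regular bridges that satisfy \eqref{constraints}. Since $\eta_0=O(R^{-0.45})$ and $c_i=-\eps_0T(\bar v)+O(R^{-0.45})$, they lie within $O(R^{0.55})$ of $\bar v+\mathcal W/\eps_0$. They are therefore in the annulus, and can approach each other only near the marks. If $\mathbf r\in\mathcal R_-$, their center is in $[-K,K)^2$. They form a good animal with marks $\mathbf r$ if and only if the following two conditions hold for each $i$:
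\begin{itemize}
\item[(i)] The start of arc $i$ is a cone point of that arc, and the arc has no other cone point with $\Delta v_1\le\xi_i$.
\item[(ii)] The end of arc $i$ is a cone point of that arc with respect to vertical cones.
\end{itemize}
These conditions make adjacent arcs disjoint apart from their common mark. In both of them the range is $R/20$, but by (R2) it is enough to test vertices within time $\ln^9R$. They then depend only on the first and the last $n=\lceil R^{0.2}\rceil$ pieces of each arc.

By Lemma \ref{lem:arc}(a), we may now drop regularity, apart from (R1) for these end pieces, at a cost $O(R^{-\infty})$. Fix the end pieces. The middle parts are arbitrary bridges, whose prescribed values of $h_i-\bar h_i$ and $\sum(g_i-\bar g_i)$ are $O(R^{0.21})$ and $O(R^{1.21})$. By Lemma \ref{lem:arc}(b), their total weight is $(1+o(1))\mathcal N$, uniformly.

On the end pieces the tilt is $\mp s_0+O(R^{-0.4})$, so their weight equals $\prod Q_{\mp s_0}(\omega)$ up to a factor $1+O(R^{-0.2}\ln^2R)$. By Eq.~\eqref{lambda} and Lemma \ref{lem:gap}, the truncations of range and size change probabilities under these i.i.d.\ laws by $O(R^{-\infty})$. Condition (i) thus contributes $p_{\xi_i}$. Condition (ii) contributes $p$, by reversal and reflection in the diagonal. For $\mathbf r\in\mathcal R_-$ we obtain
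\be
Y(\mathbf r)=e^{-\Psi}\Big[(1+o(1))\,\mathcal N\prod_{i=1}^4p\,p_{\xi_i}+O(R^{-\infty})\Big],
\ee
and on $\mathcal R_+$ the right side is an upper bound.

It remains to sum over $\mathbf r$. By Eq.~\eqref{kac}, the sum over the $\xi_i$ cancels the factor $M(s_0)^{-4}$ in $\mathcal N$. For given $t_1,t_2$, the point $\bar v$ runs over a translate of $\mathbb Z^2$, and takes $4K^2(1+o(1))$ values in both $\mathcal R_-$ and $\mathcal R_+$. The Gaussian sum over $t_1,t_2$ is asymptotic to $(\pi/\eps_0)\sqrt{\Lambda/\Omega}$. Hence
\be
\rho(a)\simeq\frac{4\eps_0^{7/2}}{(2\pi)^{5/2}\Lambda^{1/2}}\,\frac\pi{\eps_0}\sqrt{\frac\Lambda\Omega}\;e^{-wR}=\frac{2\,\Omega^{3/4}}{(2\pi)^{3/2}}\,a^{-5/4}e^{-w\sqrt a}.
\ee
Since $\Omega=w^2/16$, this is Eq.~\eqref{rho}.

We have also shown that, with $\nu_a$-probability tending to one, the animal consists of four regular arcs that come close to each other only within $O(R^{0.55})$ of the marks. By (R1) and (R3), $D_\ell(\gamma)=O(R^{0.6})$ on this event. Since $|D-D_\ell|\le e^{-\ell}|\gamma|$ and $\ell$ is arbitrary, the second part of \eqref{nu} follows.

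\section{Subleading-order $N\gg1$ theory for $P_N(A)$}
\label{sec:subleading}

It suffices to prove Theorem \ref{thm:main} along sequences for which $y\to y_\infty\in[0,\infty]$.

\subsection{Conditioning on the largest contour}

Call a contour on the torus \emph{short} if it fits in a square of side $0.95L$. Short contours can be regarded as planar. Let $P^+$ be the law of a compatible family of short contours with weights $\prod e^{-2\beta|\gamma|}$, the minus set being the symmetric difference of the $V(\gamma)$. Then
\be\label{plus}
2P_N(A)=(1+o(1))P^+(A)+O(e^{-3.7\beta L}).
\ee
To see this, note that a contour that is homologically trivial modulo $2$ crosses each row and each column an even number of times. If it is not short, its length is at least $1.9L$. Nontrivial contours have length at least $L$. Being disjoint, they all have the same class, so they occur in pairs. In either case a spin flip erases one or two contours of total length at least $1.9L$, and Peierls' argument bounds the probability by $e^{-3.7\beta L}$. The remaining configurations are those of $P^+$ and their global flips. For the flips, Lemma \ref{lem:stable} with $k=6\beta/L$ gives $\langle e^{kA}\rangle^+\le e^{kN/20}$, so that $P^+(A\ge3N/4)\le e^{-4.2\beta L}$. This proves \eqref{plus}. Its last term is negligible, because the expressions in Theorem \ref{thm:main} are at least $N^{-C}e^{-b\sqrt{\Delta A}}\ge e^{-3.6\beta L}$.

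As in Refs.~\cite{Isakov,FP}, order the short contours by area, breaking ties arbitrarily. Put $a_0=\ln^4L$. For $a(\gamma)>a_0$, let $G_\gamma(k)$ be the $P^+$-expectation of $e^{k(A-\mu N)}$ on the event that $\gamma$ is the largest contour. Let $G_\emptyset(k)$ be the same expectation on the event that there is no droplet.

\begin{lemma}\label{lem:G}
Let $a=a(\gamma)>a_0$, $k\in\mathcal D_a$ and $k=O(N^{-1/3})$. Then
\be\label{G}
G_\gamma(k)=q(\gamma)\exp\Big[\frac{N\sigma^2k^2}2+\frac{N\kappa_3k^3}6+k\big(ma+D(\gamma)\big)+O\big(|k|^2|\gamma|+|k|^3a\big)+o(1)\Big].
\ee
If in addition $k$ is real and $|\gamma|\le5\sqrt a$, then
\be\label{decay}
|G_\gamma(k+it)|\le2G_\gamma(k)e^{-cNt^2},\qquad|t|\le\pi .
\ee
Both statements hold for $G_\emptyset$ and $k=O(N^{-1/3})$, with $q=1$ and $a=|\gamma|=D=0$.
\end{lemma}

\begin{proof}
The contours inside $V(\gamma)$ see the tilt $-k$, and those outside see the tilt $k$. All have area at most $a$, so Lemma \ref{lem:stable} applies to both partition functions. Clusters with $\|X\|>\ln^2L$ contribute $O(N^{-\infty})$ in total. The others are affected neither by the ordering nor by the periodicity. Summing over these only,
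\be\label{Gexp}
\ln\frac{G_\gamma(k)}{q(\gamma)}=k(a-\mu N)+\sum_{X\,\rm inside}[\Phi_X(-k)-\Phi_X(0)]+\sum_{X\,\rm outside}[\Phi_X(k)-\Phi_X(0)]+o(1)
\ee
for all $k\in\mathcal D_a$. For $k=O(N^{-1/3})$, the sum of $\Phi_X(k)-\Phi_X(0)$ over all clusters is $N(\mu k+\sigma^2k^2/2+\kappa_3k^3/6)+o(1)$. The two sums in \eqref{Gexp} differ from it by
\be
-2k\sum_{X\,\rm inside}\Phi_X'(0)-k\sum_{X\sim\gamma}\Phi_X'(0)+O\big(|k|^3a+|k|^2|\gamma|\big).
\ee
Translation invariance gives $\sum_Xf_X\Phi_X'(0)=\mu a$, up to the omitted long clusters. Since $f_X=1$ inside and $f_X=0$ outside, the linear terms equal $k(D-2\mu a)$. This proves \eqref{G}.

For \eqref{decay}, compare the real parts of \eqref{Gexp} at $k+it$ and at $k$. At least $N/2$ clusters consist of one unit square that does not touch $\gamma$, and each of them contributes $e^{-8\beta\pm k}(\cos t-1)$. Any other cluster has $\|X\|\ge6$ and contributes at most $\frac12t^2\sup|\Phi_X''|$, because $\Phi_X'(\pm k)$ is real. By Eq.~\eqref{KP} and the first bound in \eqref{zeta}, these contributions sum to at most an absolute constant times $Ne^{-12\beta}t^2$. The unit squares dominate for large $\beta$.
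\end{proof}

Let $S_0$ be the $P^+$-probability of the value $A$ with no droplet. For $a>a_0$, let $S(a)$ be the $P^+$-probability of the value $A$ with a largest contour of area $a$. We write $x=ma$. Each short translation class has $N$ positions on the torus. For $|\gamma|\le5\sqrt a$ we use the inversion formula
\be\label{inv}
P^+(A,\ \gamma\text{ is largest})=\frac1{2\pi}\int_{-\pi}^{\pi}G_\gamma(k+it)e^{-(k+it)\Delta A}\,dt
\ee
with Lemma \ref{lem:G}. For longer contours we use the bound $G_\gamma(k)e^{-k\Delta A}$ and the first part of \eqref{nu}. For real $k\in\mathcal D_a$ with $k=O(N^{-1/3})$, this gives
\be\label{chernoff}
S(a)\le C\sqrt N\,\rho(a)\exp\big[N\sigma^2k^2/2-k(\Delta A-x)\big].
\ee
Since $w/m\le9\beta$, the condition $k\in\mathcal D_a$ holds whenever $|k|\le2b/(3\sqrt x)$.

\subsection{Homogeneous phase}

Let $y_\infty<\infty$. In the inversion formula for $G_\emptyset$, take $k=\Delta A/(N\sigma^2)$ and $t=\theta/\sqrt N$. For fixed $\theta$ we have $N(k+it)^3=Nk^3+o(1)$. Equation \eqref{decay} justifies dominated convergence, so
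\be\label{S0}
S_0\simeq\varphi(\Delta A)=P_N^{(\rm hom)}(A),\qquad\varphi(u):=\frac1{\sqrt{2\pi N\sigma^2}}\exp\Big[-\frac{u^2}{2N\sigma^2}+\frac{\kappa_3u^3}{6\sigma^6N^2}\Big].
\ee

\subsection{Condensed phase}

Let $y_c\le y_\infty\le\infty$. Put $x_*=z_*N^{2/3}$, $d=x_*-x$ and
\be
k_*=\frac b{2\sqrt{x_*}}=\frac{\Delta A-x_*}{N\sigma^2}.
\ee
Fix a small $\eta>0$ and consider the range $|d|\le\eta x_*$. Here $a\le0.21N$. A contour with $|\gamma|\le5\sqrt a$ has diameter at most $2\sqrt a$, and is therefore short.

Suppose first that $d=O(\sqrt N)$. Use \eqref{inv} with $k=k_*$ and $t=\theta/\sqrt N$. For fixed $\theta$ we have $k+it=O(a^{-1/2})$. Hence the error terms in \eqref{G} vanish, and by \eqref{nu} the term $(k+it)D$ is bounded and tends to zero in probability. The longer contours are again negligible by \eqref{nu}. Dominated convergence gives
\be\label{Sa}
S(a)\simeq N\rho(a)\,\varphi(\Delta A-ma).
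\ee

For general $d$, use \eqref{chernoff} with $k=k_*+k_1$, where $k_1$ is the point of $[-k_*/5,k_*/5]$ nearest to $d/(N\sigma^2)$. Including the factor $e^{-b\sqrt x}$ from $\rho(a)$, minus the exponent equals
\be
N^{1/3}F(y,z_*)+\big[b\sqrt x-b\sqrt{x_*}+k_*d\big]+\big[k_1d-N\sigma^2k_1^2/2\big].
\ee
The second bracket is at least $\frac12\min\{d^2/(N\sigma^2),k_*|d|/5\}$. The absolute value of the first is at most $\frac b8[(1-\eta)x_*]^{-3/2}d^2$. This is less than half of the preceding lower bound, because $\eta$ is small and $N\sigma^2bx_*^{-3/2}\le1+o(1)$. Since $k_*\ge c/\sqrt N$, the bound on $S(a)$ decays like $\exp[-c\min(d^2/N,|d|/\sqrt N)]$ relative to its value at $d=0$. We may therefore sum \eqref{Sa} by Laplace's method. The values of $x$ have spacing $m$, so Theorem \ref{thm:rho} yields
\be\label{Scon}
\sum_{|ma-x_*|\le\eta x_*}S(a)\simeq P_N^{(\rm con)}(A).
\ee

\subsection{The remaining droplet sizes}
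\label{sec:rest}

Suppose that $y_\infty<\infty$, and put $z=x/N^{2/3}$. Equation \eqref{chernoff} gives $S(a)\le C\sqrt N\,e^{-N^{1/3}\tilde F(y,z)}$, where
\be
\tilde F(y,z)=b\sqrt z+\max_{0\le\kappa\le2b/(3\sqrt z)}\Big[\kappa(y-z)-\frac{\sigma^2\kappa^2}2\Big]\le F(y,z).
\ee
For $z$ below a small constant, the choice $\kappa=y/\sigma^2$ gives $\tilde F\ge F(y,0)+b\sqrt z/2$. Since $a>\ln^4L$, these terms sum to $O(N^{-\infty})P_N^{(\rm hom)}$.

Where the upper constraint on $\kappa$ is active,
\be
\partial_z\tilde F=\frac b{2\sqrt z}-\kappa+(y-z-\sigma^2\kappa)\frac{d\kappa}{dz}<0 .
\ee
For $z>y$ we have $\tilde F=b\sqrt z$, which is increasing. Everywhere else $\tilde F=F$. Hence $\tilde F$ and $F$ have the same minimum and the same global minimizers. By continuity, the terms outside fixed neighborhoods of the minimizers are smaller than the main term by a factor $e^{-cN^{1/3}}$.

Now suppose that $y_\infty=\infty$, and put $u=x/\Delta A$. For $u\ge1$ take $k=0$. For $u<1$ take $k=\kappa/\sqrt{\Delta A}$ with $\kappa=\min\{2b,2b/(3\sqrt u)\}$, so that $Nk^2=o(\sqrt{\Delta A})$. Since $\kappa>b/(1+\sqrt u)$, we have $b\sqrt u+\kappa(1-u)>b$. Thus all terms with $u$ outside a neighborhood of $1$ are at most $e^{-(b+c)\sqrt{\Delta A}}$. The choice $\kappa=2b$ gives the same bound for $S_0$. As $x_*/\Delta A\to1$, only the sum \eqref{Scon} survives.

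Together with Eqs.~\eqref{plus}, \eqref{S0} and \eqref{Scon}, these bounds prove Theorem \ref{thm:main} with the constant $w$ of Eq.~\eqref{wdef}. Finally, Ref.~\cite{DKS} (with the correction in Appendix A of Ref.~\cite{IST}) shows that on the torus, for large $\beta$ and for $\Delta A/N$ tending to a small positive constant, $-\ln P_N(A)/\sqrt{\Delta A/m}$ tends to the Wulff constant. Our $w$ is therefore the Wulff constant. This completes the proofs of Theorems \ref{thm:main} and \ref{thm:rho}.

\subsection{Transition regime}

Let $\Delta A=y_cN^{2/3}+O(N^{1/3}\ln N)$. The derivative of $F(y,0)-F(y,z_*(y))$ is $z_*/\sigma^2$, so
\be
N^{1/3}\big[F(y,0)-F(y,z_*)\big]=\frac{\Delta A-y_cN^{2/3}}{W_N}+o(1).
\ee
At $y=y_c$ we have $y-z_*=z_c/2$ and $z_c^3=\sigma^4b^2$, and the square root in \eqref{con} equals $\sqrt3/2$. Hence
\be
\frac{P_N^{(\rm con)}}{P_N^{(\rm hom)}}\simeq\frac{mN}{4\sqrt3\,\pi W_N}\exp\Big[\frac{\Delta A-y_cN^{2/3}}{W_N}-\frac{13\kappa_3b^2}{24\sigma^2}\Big]=e^{(\Delta A-\Delta A_c)/W_N}.
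\ee
This ratio lies between two powers of $N$, whereas the terms discarded in Sec.~\ref{sec:rest} are relatively $O(N^{-\infty})$. By Eqs.~\eqref{S0} and \eqref{Scon}, the ratio is asymptotic to $\Pi_N/(1-\Pi_N)$. This proves Theorem \ref{thm:window}.

\section{Summary and discussion}
\label{sec:discussion}

We determined the distribution of the magnetization of the low-temperature Ising model on a torus up to a factor $1+o(1)$, from typical fluctuations, through the condensation transition, to droplets that fill a fifth of the system. At this precision the model behaves like a sum of i.i.d.\ variables with a stretched-exponential tail, and the entire tail is fixed by the spontaneous magnetization and the Wulff constant. The logarithmic shift of the transition comes from the entropy of the droplet's position, partly offset by the factor $a^{-5/4}$. The third cumulant shifts the transition by an amount comparable to its width, as one expects at the threshold exponent $\alpha=1/2$.

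Low temperature enters the proof through the cluster expansion, the suppression of long pieces, and the closeness of the droplet to a square. We expect the formulas to hold at all subcritical temperatures, as long as the droplet is too small to be replaced by a strip around the torus \cite{Shlosman}, but we have not proved this. Plus boundary conditions, the setting of Ref.~\cite{BCK}, would require in addition a sharp bound on droplets near the wall. It would also be useful to estimate the rate of convergence, and to treat transitions between phases that are not related by a symmetry, where the boundary term $D$ should contribute a further constant factor.

\appendix

\section{Proof of Lemma \ref{lem:arc}}
\label{app:arc}

\emph{Reduction to a Markov chain.} The assumptions imply $\eps=O(1/R)$. Consider a piece of size at most $\ln^2R$ that starts at time $t$, and put $s=s(t)$. Its weight is
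\be
\hat q(\omega)=Q_s(\omega)\exp\Big[\frac\eps2T\big(H+\tau'(s)T\big)+\eps\int_\omega(T-T_{\rm mid})\,dH+O(\eps^2|\omega|^3)\Big].
\ee
The integral has zero mean under $Q_s$, by reversal. By Eq.~\eqref{moments}, these weights sum to $1+\eps M'(s)/2+O(R^{-2})$. Larger pieces have total weight $O(R^{-\infty})$ by Lemma \ref{lem:gap}. Induction on the duration shows that the bridges on any subinterval have total weight at most $(1+C/R)^{2R}=O(1)$. Summing over the position of a large piece, we see that (R1) fails with weight $O(R^{-\infty})$.

The factor $[M(s)/M(s+\eps T)]^{1/2}$ has mean $1-\eps M'(s)/2+O(R^{-2})$. Therefore
\be
\sum_{|\omega|\le\ln^2R}\hat q(\omega)\Big[\frac{M(s(t))}{M(s(t+T))}\Big]^{1/2}=1+O(R^{-2}).
\ee
After normalization, these terms are the transition probabilities of a Markov chain $\mathbb P$ whose state is the current time. Beyond time $j'$ we continue the chain with the tilt frozen. The square roots telescope, so for a bridge that satisfies (R1),
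\be\label{chain}
\hat q=\big(1+O(1/R)\big)\Big[\frac{M(s(j'))}{M(s(j))}\Big]^{1/2}\,\mathbb P(\text{the chain begins with this bridge}).
\ee

\emph{Regularity.} For the $l$th piece, starting at time $t_l$, put $Y_l=H(\omega_l)+\int_{t_l}^{t_{l+1}}\tau'(s)\,dT$. By Eq.~\eqref{moments}, its conditional mean given the past is $O(1/R)$, and its conditional variance is $-(\tau''M)(s(t_l))+O(1/R)$. Also $|Y_l|\le C\ln^2R$. Azuma's inequality and a union bound over pairs of indices show that (R2) fails with probability $O(R^{-\infty})$.

Except near the two ends, the contribution of the $l$th piece to $D_\ell$ is a function of $\omega_{l-n},\dots,\omega_{l+n}$, where $n=2\ell+6$, and is bounded by $\ln^2R$. Reversing this block changes its sign and preserves every i.i.d.\ law $Q_s$. Its conditional mean given the pieces before the block is therefore $O(R^{-0.9})$. Azuma's inequality, applied in each residue class of $l$ modulo $2n+1$ and to all partial sums, gives (R3).

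The bound \eqref{lambda} also holds for the chain, conditionally on the past, as long as $s\le-B/4$. Divide the first $R^{0.05}$ pieces into blocks of $2\lceil\ln^9R\rceil$ pieces. Given the earlier blocks, the middle vertex of a block is in cone position with the rest of that block with probability at least $1/2$. This gives (R4) and proves part (a).

\emph{Central limit theorem.} Stop the chain when it first passes the time $j'-R^{1/4}$. On the event that it later hits $j'$, the quantities $h-\bar h$ and $g-\bar g$ differ from the stopped sums $\sum Y_l$ and $\sum t_lY_l$ by $o(R^{1/2})$ and $o(R^{3/2})$, respectively. In the sums of conditional covariances, Azuma's inequality allows us to replace $M(s(t_l))$ by $t_{l+1}-t_l$, which produces Riemann sums. By the martingale central limit theorem \cite{HH}, the stopped sums are asymptotically centered Gaussian. By Eq.~\eqref{Lambda} and the evenness of $\tau$, they are asymptotically independent, with variances
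\be
-\int\tau''(s)\,dT\simeq\frac2{\eps_0},\qquad-\int T^2\tau''(s)\,dT\simeq\frac\Lambda{\eps_0^3}.
\ee
After the stopping time, the remaining $O(R^{1/4})$ pieces can be coupled to i.i.d.\ pieces of law $Q_{s(j')}$, with failure probability $O(R^{-1/2})$. By the renewal theorem, the conditional probability of hitting $j'$ is $1/M(s_0)+o(1)$, uniformly in the past. In view of \eqref{chain}, the rescaled Fourier transform of the $\hat q$-weight of $(h-\bar h,g-\bar g)$ converges pointwise to $1/M(s_0)$ times that of this Gaussian.

\emph{Local limit theorem.} An odd number of edges crosses each time slab $[t,t+1]$. The slab thus contributes $2n_t+1$ to $h$ and $(t+\frac12)(2n_t+1)$ to $g$, for some integer $n_t$. Consider the Fourier transform of $(\sum n_t,\sum tn_t)$ at $2\pi(\theta_1,\theta_2)$, with $|\theta_1|,|\theta_2|\le1/2$.

Let $\mathcal T$ be the set of times at which a piece that is a single step starts. By Lemma \ref{lem:gap} and the exponential Markov inequality, $\mathcal T$ contains $99\%$ of the times in $[j,j')$, except with probability $e^{-cR}$. Given everything but the directions of these steps, the $n_t$, $t\in\mathcal T$, are independent, and each takes two adjacent values with probabilities bounded away from zero. Moreover,
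\be
\sum_{t\in\mathcal T}\mathrm{dist}(\theta_1+t\theta_2,\mathbb Z)^2\ge cR\min\{1,\theta_1^2+R^2\theta_2^2\}.
\ee
This is immediate if $R|\theta_2|\le|\theta_1|/2$. Otherwise, let $n$ be the integer part of $\frac12\min\{j'-j,1/|\theta_2|\}$. There are at least $cR$ pairs $t,t+n$ in $\mathcal T$, and $\mathrm{dist}(n\theta_2,\mathbb Z)\ge c\min\{1,R|\theta_2|\}$, which gives the inequality. The transform is therefore bounded by $Ce^{-cR\min\{1,\theta_1^2+R^2\theta_2^2\}}+O(R^{-\infty})$.

We can now apply Fourier inversion and dominated convergence to the product of the four transforms. The vector $(h_1,\dots,h_4,\sum g_i)$ lies in a coset of a lattice of covolume $2^5$, and the prescribed value belongs to this coset. Its weight is asymptotic to
\be
\frac{2^5}{(2\pi)^{5/2}}\Big(\frac{\eps_0}2\Big)^2\Big(\frac{\eps_0^3}{4\Lambda}\Big)^{1/2}M(s_0)^{-4}=\mathcal N .
\ee
This proves part (b).

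\section{Proof of Lemma \ref{lem:square}}
\label{app:square}

All constants in this appendix are absolute. Let the bounding box of $\gamma$ have sides $l_1,l_2$. Then $l_1l_2\ge R^2$ and $4R\le2(l_1+l_2)\le|\gamma|\le(4+\delta')R$. Hence $l_i=R+O(\sqrt{\delta'}R)$, and $V(\gamma)$ misses at most $\delta'R^2$ faces of the box.

In all but $\sqrt{\delta'}R$ columns, $V(\gamma)$ misses at most $\sqrt{\delta'}R$ faces. In each such column, select the lowest and the highest horizontal edge of $\gamma$. Select vertical edges in the rows in the same way. The selected edges lie within $\sqrt{\delta'}R$ of the corresponding sides of the box, and at most $5\sqrt{\delta'}R$ edges are not selected. Since the animal is connected and $\|\mathcal X\|\le\delta'R$, it lies within $O(\sqrt{\delta'}R)$ of the boundary of the box. For small $\delta'$ it thus lies in the annulus. The area of the annulus is less than $R^2$, so its hole belongs to $V(\gamma)$.

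It remains to find a cone point on the lower side. Each vertical line $v_1=i$ with $|i|\le R/4$ meets $\gamma$ there. On this side, let $n_i$ be the number of vertices of $\gamma$ on the line, minus one, plus the number of cluster vertices on it. Put $n_i=0$ for other $i$. Every vertex of $\gamma$ has degree at least two, and each column contains at most one selected edge on this side. Hence $\sum n_i=O(\sqrt{\delta'}R)$.

By the Hardy--Littlewood maximal inequality, all but $O(\sqrt{\delta'}R)$ integers $j$ satisfy
\be
\sum_{|i-j|\le t}n_i\le t/10\qquad\text{for all }t\ge0 .
\ee
For small $\delta'$ we can choose such a $j$ in $[-\delta R,0]$. As $n_j=0$, the line $v_1=j$ carries a single vertex $v$ on this side, and $v$ lies on no cluster.

Take another vertex on this side at horizontal distance $t$ from $v$, with $1\le t\le R/20$, say to the right. There is a line $j'$ with $n_{j'}=0$ and $t\le j'-j\le1.2t$. The part of the animal between the lines $j$ and $j'$ is connected, because each of its components contains one of the two end vertices, and these are the only odd vertices of $\gamma$ in this part. It has at most $j'-j+1+0.12t$ vertices. A spanning tree has at least $j'-j$ horizontal edges, and hence at most $0.12t$ vertical ones. The chosen vertex is therefore in cone position with $v$. Thus $v$ is a cone point of range $R/20$, and the same argument applies to the other three sides.

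\end{document}
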